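\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wb}{W_{\rm bias}}
\newcommand{\Ws}{W_{\rm spike}}

\title{Robust Economic Dispatch of a Micro Gas Turbine:\\
A Short Proof from One Convexity Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the scheduling of a micro gas turbine whose power and heat
demands range over the sum of a weighted $\ell^\infty$-ball and a weighted
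$\ell^1$-ball. Sharf, Romm, Palman, Zelazo and Cukurel showed that a threshold
algorithm finds a robustly optimal schedule in quadratic time. Their proof
reduces the uncertainty set to its Pareto frontier, reduces the frontier to its
extreme points, and ends with a tie-breaking argument. We give a proof with none
of these steps. The worst-case cost of a schedule is obtained by summing one
scalar inequality, which is the definition of convexity, and the classical
threshold comparison does the rest. The proof does not use the monotonicity of
the tariffs, so that hypothesis can be dropped. The accompanying approximation
guarantees follow at once.
\end{abstract}

\section{Introduction}
A consumer who runs a micro gas turbine for combined heat and power must decide
how much energy to generate and how much to buy from a utility. This is the
economic dispatch (ED) problem. When the demand is known, it is a shortest-path
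problem on an acyclic graph $\G=(\V,\E)$ of turbine transitions \cite{Rist}. This
note gives a short proof of the corresponding result for uncertain demand.

\subsection{Dispatch under Uncertain Demand}
Sharf et al.\ \cite{Sharf} write the forecast error as a bounded bias in every
period plus spikes that share one budget. Their main result
\cite[Theorem~2]{Sharf} is that, for convex non-decreasing tariffs, a schedule of
least worst-case cost is found in $O(|\E|^2)$ time by solving one shortest-path
problem for each of $|\E|$ thresholds.

Most of the proof is spent locating the worst demand. Compactness and
monotonicity confine it to the ``positively extreme'' points of the uncertainty
set \cite[Theorem~1]{Sharf}. The maximum principle for convex functions
\cite[Theorem~32.2]{Rockafellar} confines it further to the extreme points of
that subset \cite[Proposition~1 and Corollary~2]{Sharf}. These points are then
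listed, and the cost of a schedule is examined at each of them.

\subsection{Contributions}
We replace this chain by an inequality in one real variable,
\eqref{eq.chord} below. Each individual demand is a convex combination of a
value that needs no spike and a value that needs at most one full spike. The
weight on the second value is the share of the budget that this demand uses.
The shares sum to at most one, so a schedule pays for at most one spike.

The resulting proof needs no lemmas, and its only outside ingredient is the
linear-time shortest-path algorithm for acyclic graphs. It gives
\cite[Theorem~2]{Sharf} in full, including negative costs and transitions of
unequal length. It also covers tariffs that are not monotone, such as a ban on
selling power, for which the algorithm printed in \cite{Sharf} needs a small
correction. The algorithm itself and the split into bias and spike costs are due
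to \cite{Sharf}, and the threshold comparison is classical.

Section~\ref{sec.model} sets up the model and reviews earlier work.
Section~\ref{sec.robust} contains the theorem and its proof, and
Section~\ref{sec.cases} tests the hypotheses on two small instances.

\paragraph{Preliminaries}
A function $C:\R\to\R\cup\{\infty\}$ is convex if
$C((1-\lambda)y+\lambda z)\le(1-\lambda)C(y)+\lambda C(z)$ for all $y,z\in\R$ and
$0<\lambda<1$. In particular, its maximum over a compact interval is attained at
an endpoint. In a directed acyclic graph with real weights of either sign, a
shortest path between two vertices can be found, or shown not to exist, in
$O(|\V|+|\E|)$ time \cite[Section~24.2]{Cormen}. As in \cite{Sharf}, we have
$|\V|=O(|\E|)$, and evaluating a tariff counts as one operation.

\section{Turbine Model, Dispatch Graph, and Earlier Work}\label{sec.model}
\subsection{Schedules as Paths}
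The turbine has a finite state space $\X$, and the horizon has $T$ periods. A
demand profile is a vector $\xi\in\R^K$, where $K=\{P,H\}\times\{1,\dots,T\}$ has
one index for power and one for heat in each period. Buying $x$ units for the
index $k$ costs $C_k(x)\in\R\cup\{\infty\}$. A negative $x$ is a surplus, and an
infinite cost marks a forbidden trade.

The graph $\G$ has a vertex $(t,x)$ for each $1\le t\le T+1$ and $x\in\X$. Each
admissible transition is an edge $e=(t_1,x_1)\to(t_2,x_2)$ with $t_1<t_2$. It has
an operating cost $c_e\in\R$, and it supplies $g_{e,k}$ units to each index $k$ in
$K_e=\{P,H\}\times\{t_1,\dots,t_2-1\}$.\footnote{The sum in \cite[Eq.~(2)]{Sharf}
is printed with upper limit $t_2$, which would bill that period twice. We use
$t_1\le t<t_2$, in agreement with the dispatch objective and with the definition
of $\Ws$ in \cite{Sharf}. The layer $T+1$ marks the end of the last period.}
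Writing $C_{e,k}(z)=C_k(z-g_{e,k})$, the cost of the edge is
\begin{equation}\label{eq.cost}
w_e(\xi)=c_e+\sum_{k\in K_e}C_{e,k}(\xi_k).
\end{equation}
A source $s$ is joined to the first layer, and the last layer to a terminal $q$,
by edges with $c_e=0$ and $K_e=\emptyset$. From now on a \emph{path} runs from
$s$ to $q$, so that paths are schedules. On any path, each $k\in K$ lies in $K_e$
for exactly one edge $e$.

Given a set $\W$ of demand profiles, the robust ED problem is
\begin{equation}\label{eq.RSPP}
\min_{\text{paths }\pi}R(\pi),\qquad
R(\pi)=\sup_{\xi\in\W}\ \sum_{e\in\pi}w_e(\xi).\tag{RSPP}
\end{equation}

\subsection{Thresholds and Robust Shortest Paths}
The method of handling a maximum by discarding all elements above a threshold
goes back at least to Edmonds and Fulkerson \cite{EF}. It was applied to problems
that combine a sum with a maximum by Hansen \cite{Hansen}, Minoux \cite{Minoux},
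and Berman, Einav and Handler \cite{BEH}. A sum plus a maximum is also the
budget-one case of the model of Bertsimas and Sim \cite{BS}, who reduce it to
$|\E|+1$ nominal problems by linear programming duality and an analysis of
breakpoints.

These works start from costs that are already given edge by edge. In
\eqref{eq.RSPP} the costs are nonlinear functions of a common demand profile, so
one must first show that $R(\pi)$ is a sum plus a maximum. This requires
maximizing a convex function over a convex set, which is difficult in general
\cite{GdH}. It is this step that we simplify.

\section{Robust Dispatch with Convex Tariffs}\label{sec.robust}
\subsection{The Mixed Uncertainty Set and the Algorithm}
We make a single assumption on the tariffs.
\begin{assump}\label{as.convex}
Every $C_k$, and hence every $C_{e,k}$, is convex.
\end{assump}

Fix a forecast $\xi^0$, bias bounds $\Delta_k\ge0$ and spike heights $d_k\ge0$.
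The ranges of the $k$th demand without and with a spike are
\[
I_k=[\xi^0_k-\Delta_k,\ \xi^0_k+\Delta_k],\qquad
J_k=[\xi^0_k-\Delta_k-d_k,\ \xi^0_k+\Delta_k+d_k].
\]
The mixed $\mathcal L_1/\mathcal L_\infty$ uncertainty set is
\begin{equation}\label{eq.W}
\W=\Big\{(y_k+\theta_kd_k)_{k\in K}\ :\ y_k\in I_k\text{ for all }k,\quad
\sum_{k\in K}|\theta_k|\le1\Big\}.
\end{equation}
This is the set of \cite{Sharf}, where the spikes $\eta_k=\theta_kd_k$ satisfy
$\sum_k\delta_k|\eta_k|\le\mu_1$ and $d_k=\mu_1/\delta_k$.

For $k\in K_e$, let
\[
a_{e,k}=\max_{I_k}C_{e,k}\ \le\ b_{e,k}=\max_{J_k}C_{e,k}.
\]
Every point of $J_k$ is the $k$th demand of some profile in $\W$. Hence, if
$b_{e,k}=\infty$, every path through $e$ has $R=\infty$, and we delete $e$. We
assume that a path survives, as otherwise the problem is infeasible. For the
surviving edges and paths, put
\begin{align*}
\Wb(e)&=c_e+\sum_{k\in K_e}a_{e,k}, & B(\pi)&=\sum_{e\in\pi}\Wb(e),\\
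\Ws(e)&=\max_{k\in K_e}\,(b_{e,k}-a_{e,k}), & S(\pi)&=\max_{e\in\pi}\Ws(e),
\end{align*}
with $\Ws(e)=0$ if $K_e=\emptyset$.

\begin{algorithm}[H]
\caption{Threshold algorithm, after \cite[Algorithm~1]{Sharf}}\label{alg}
\begin{algorithmic}[1]
\State Compute $\Wb$ and $\Ws$, and let ${\rm Thresh}$ be the set of values of $\Ws$.
\For{$\alpha\in{\rm Thresh}$}
\State Using only edges with $\Ws(e)\le\alpha$, find a path $\pi_\alpha$
minimizing $B$, if there is one.
\EndFor
\State \textbf{return} a path $\pi_\alpha$ with the least value of
$B(\pi_\alpha)+S(\pi_\alpha)$, and that value.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm.main}
Under Assumption~\ref{as.convex}, and however ties are broken,
Algorithm~\ref{alg} returns an optimal path and the optimal value of
\eqref{eq.RSPP} for the set \eqref{eq.W}. It runs in $O(|\E|^2)$ time.
\end{thm}

\begin{proof}
Fix a surviving path $\pi$ and a profile $\xi\in\W$. The demand
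$\xi_k=y_k+\theta_kd_k$ is the convex combination of $y_k\in I_k$ and
$y_k+\operatorname{sgn}(\theta_k)d_k\in J_k$ with weights $1-|\theta_k|$ and
$|\theta_k|$. Therefore
\begin{equation}\label{eq.chord}
C_{e,k}(\xi_k)\le a_{e,k}+|\theta_k|\,(b_{e,k}-a_{e,k})
\qquad(e\in\pi,\ k\in K_e).
\end{equation}
Sum over these pairs $(e,k)$ and add the costs $c_e$. Each $k$ occurs once and
$\sum_k|\theta_k|\le1$, so $\pi$ costs at most $B(\pi)+S(\pi)$. A profile in $\W$
attains this bound: let $\xi_k$ maximize $C_{e,k}$ over $J_k$ for one pair with
the largest gap $b_{e,k}-a_{e,k}$, and over $I_k$ for all other pairs. Thus
$R=B+S$.

If $\alpha\ge S(\pi)$, then $\pi$ is among the paths considered at threshold
$\alpha$. So $\pi_\alpha$ exists, and
\begin{equation}\label{eq.compare}
R(\pi_\alpha)=B(\pi_\alpha)+S(\pi_\alpha)\le B(\pi)+\alpha.
\end{equation}
For $\alpha=S(\pi)\in{\rm Thresh}$, the right side is $R(\pi)$. As $\pi$ was
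arbitrary, the returned path is optimal.

The weights need four tariff evaluations for each of at most
$2T|\E|\le2|\V||\E|=O(|\E|^2)$ pairs $(e,k)$. The loop solves at most $|\E|$
shortest-path problems, each in $O(|\E|)$ time.
\end{proof}

\begin{rem}[The original statement]\label{rem.original}
In \cite{Sharf} the tariffs are also non-decreasing wherever they are finite. On
a surviving edge, both maxima are then attained at right endpoints. So
$\Wb(e)=w_e(\xi^0+\Delta)$, and $\Ws(e)$ is the largest increase in $w_e$ caused
by adding one full spike to $\xi^0+\Delta$. These are exactly the weights of
\cite[Algorithm~1]{Sharf}. If the edge costs are finite on $\W$, nothing is
deleted, and Theorem~\ref{thm.main} specializes to \cite[Theorem~2]{Sharf}. If
they are not, the deletion step cannot be omitted; see Section~\ref{sec.cases}.

The rule of \cite{Sharf} that prefers a smaller $S$ among shortest paths is
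allowed but not needed. It keeps the same running time: label each vertex with
the lexicographically least pair $(B,S)$, an order that is weakly preserved when
an edge is appended.
\end{rem}

Inequality \eqref{eq.compare} also bounds the loss from using fewer thresholds.
This gives the guarantees of \cite[Theorems~3 and~4]{Sharf}. Let $\pi^\star$ be
an optimal path and $V^\star=R(\pi^\star)$. Let $m$, $m_+$ and $M$ be the least,
least positive and greatest values of $\Ws$ on transition edges. We may suppose
that $M>0$. Otherwise ${\rm Thresh}=\{0\}$ and one shortest-path problem is
exact, as happens for the pure $\mathcal L_\infty$ set of
\cite[Corollary~1]{Sharf}.

\begin{cor}\label{cor.approx}
Let $\epsilon,\mu>0$, and let $V$ be the value returned by Algorithm~\ref{alg}
when ${\rm Thresh}$ is replaced as follows.
\begin{itemize}
\item[i)] Use $M$ and the numbers $m+j\epsilon<M$ for $j=0,1,\dots$. There are
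$\lceil(M-m)/\epsilon\rceil+1$ thresholds, and $V^\star\le V\le V^\star+\epsilon$.
\item[ii)] Use $0$, $M$ and the numbers $(1+\mu)^jm_+<M$ for $j=0,1,\dots$. There
are $\lceil\log_{1+\mu}(M/m_+)\rceil+2$ thresholds, and
$V^\star\le V\le(1+\mu)V^\star$ provided that $B(\pi^\star)\ge0$.
\end{itemize}
\end{cor}

\begin{proof}
The value $V$ is the worst-case cost of a path, so $V\ge V^\star$. The first grid
meets $[S(\pi^\star),S(\pi^\star)+\epsilon]$, and the second meets
$[S(\pi^\star),(1+\mu)S(\pi^\star)]$. Apply \eqref{eq.compare} to $\pi^\star$ at
such a threshold.
\end{proof}

The sign condition in ii) is used implicitly in \cite{Sharf}. Some such condition
is necessary, since the conclusion is impossible when $V^\star<0$.

\subsection{Discussion of the Proof}
The argument of \cite{Sharf} looks for one short list of profiles that contains a
worst case for every schedule. This is why it needs monotonicity and the geometry
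of $\W$. Even if the maximum principle is replaced there by Jensen's inequality,
two reductions remain: monotonicity moves the profile to a face of $\W$, and
convexity moves it to a vertex of that face.

The algorithm needs only the worst-case \emph{value} of each schedule, and
\eqref{eq.chord} bounds that value directly. The bias is absorbed into the
numbers $a_{e,k}$ and $b_{e,k}$, so the proof never asks whether a high or a low
demand is worse. This removes the first reduction together with its hypothesis,
and leaves only a scalar inequality in place of the second.

\section{Case Studies}\label{sec.cases}
In both instances below, heat is free and there is no bias.

\subsection{A Utility That Does Not Buy Power}
Let $T=1$, with forecast power demand $2$ and spike height $1$. Let the power
tariff be $C(x)=x$ for $x\ge0$ and $C(x)=\infty$ for $x<0$. This tariff is
admitted in \cite[Remark~2]{Sharf}, although it violates the monotonicity
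property \cite[Eq.~(5)]{Sharf} used in the proofs there. The turbine can stay off
at no cost, or generate $2$ units at cost $1$.

Weights computed from right endpoints alone give $B+S=3$ for staying off and
$B+S=2$ for generating, so the printed algorithm generates. But the demand may
fall to $1$, and that schedule then has infinite cost. Algorithm~\ref{alg} deletes
the generating edge and returns the true optimum, $3$. If the ban is softened to
the penalty $C(x)=\max\{x,-3x\}$, no edge is deleted. Our weights then give the
correct worst-case cost of generating, which is $4$.

\subsection{A Non-Convex Tariff}
Let $T=2$, keep the turbine off, and take forecast power demand $0$ and spike
height $1$ in both periods. For the non-decreasing tariff $C(x)=\min\{x,1/2\}$ we
get $B+S=1/2$, while the power demands $(1/2,1/2)$ cost $1$. So the identity
$R=B+S$ can fail without Assumption~\ref{as.convex}.

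\section{Conclusion}
The quadratic-time theorem for robust dispatch under mixed uncertainty follows by
summing the definition of convexity along a path and comparing that path with the
one found at its own threshold. The argument applies to all convex tariffs. It
uses the turbine model only through the separable cost \eqref{eq.cost} and the
fact that a schedule serves each demand once.

\end{document}
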